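\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.7cm]{geometry}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\par\bigskip}
\newenvironment{stm}[1]{\par\bigskip\noindent\textbf{#1}\ }{\par\bigskip}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\title{On Perfect Competition in Large Markets\\ with Altruistic and Spiteful Agents}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent When does competition make altruistic and spiteful agents trade as if they were selfish? We answer this question for two-sided markets with two commodities, smooth quasi-linear internal utilities and interior competitive allocations. The weights that the $n$ agents put on others are commonly known and bounded away from $\pm1$. The answer depends on the singular values of the matrix of weights, centred row by row. The Shapley-Shubik game has pure equilibria approaching the competitive allocation in mean square, for all internal utilities, if and only if the largest singular value is $o(n)$. When internal utilities are private information, \textit{some} mechanism achieves this in Bayesian equilibrium, for all priors, if and only if there is no \textit{bloc}: a group with non-negligible partiality whose rows have singular values summing to $O(n)$. Sufficiency uses balanced transfers with unlimited liability. In replica economies both conditions fail as soon as one class of agents weighs two classes differently. Under a suitable prior, no mechanism then approaches the competitive trades and payments, even in approximate equilibrium.\\

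\noindent \textit{JEL classification:} D41, D43, D51, D64, D82.

\noindent \textit{Keywords:} Bilateral oligopoly, large markets, price taking, mechanism design, altruism and spitefulness.
\end{abstract}

\section{Introduction}
People who care about one another also meet in large markets, and economists usually analyse those markets as though nobody cared. The justification is that a trader who cannot move the price cannot help or harm anyone by trading. Dubey and Shubik (1985) make this precise for a market game with a continuum of agents, and Dufwenberg et al (2011) do so for price takers. Lombardi and Tonin (2018) show that altruism and spitefulness do matter in a finite bilateral oligopoly, and they ask whether its equilibria become competitive under replication. This paper answers their question, and also a broader one: for which patterns of altruism and spitefulness can \textit{any} institution bring a large finite market close to the competitive allocation?

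We work with the two-sided economy of Gabszewicz and Michel (1997), with equally many buyers and sellers. Each of the $n$ agents maximizes his internal utility plus a weighted sum of the internal utilities of the others. The weights are commonly known, may have any signs, and are bounded away from $\pm1$. Internal utilities are smooth and quasi-linear, and they come from a compact class for which competitive allocations are interior. We measure distances between allocations in mean square. Subtracting from each row of the matrix of weights its average gives the \textit{partiality matrix}, which records whom each agent favours over whom.

We first study the trading post of Shapley and Shubik (1977). Pure equilibria that approach the competitive allocation exist, for all internal utilities, exactly when the largest singular value of the partiality matrix is $o(n)$ (Theorem 1). The reason why a condition is needed is simple. An agent moves the price by an amount of order $1/n$, but the price affects $n$ people. If he favours buyers over sellers, the resulting motive does not fade as the market grows. Hence convergence under replication fails for generic weights, provided that each agent's concerns extend to the new copies.

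One might hope to repair this with limit orders, sequential trade, or prices computed from a sample of traders. Our main result is that in general nothing works. Call a group a \textit{bloc} if its partiality is not negligible and the singular values of its rows sum to $O(n)$. A positive fraction of the population sharing the same sympathy for one side of the market is an example. If there is a bloc, then under some prior on privately known internal utilities every Bayesian equilibrium of every mechanism stays a fixed distance from the competitive allocation, payments included (Theorem 2). The designer may know the weights and the prior, and he need not balance the budget.

Blocs are also the only obstacle. Without them, we construct a balanced mechanism with unlimited liability whose equilibria all approach the competitive allocation, for every prior (Theorem 3). It corrects an agent's incentives through tiny payments to the people he favours, and the payments made on behalf of different agents nearly cancel. Large societies therefore fall into three classes: those where the trading post suffices, those where a designed mechanism is needed, and those where perfect competition cannot be guaranteed at all.

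The observation that a vanishing influence matters to someone who cares about many people is not new. Edlin et al (2007) use it to explain voting. The closest work on markets is Kaufmann et al (2024), where consumers who care about an aggregate externality violate price taking in the limit. A related effect appears in the common ownership model of Azar and Vives (2021). In the other direction, Sobel (2010) gives conditions on preferences under which auction markets have competitive outcomes, and He et al (2026) characterize the existence of price-taking equilibria in continuum economies with social externalities. These papers fix the institution or assume price taking.

In mechanism design, Fiat et al (2012) obtain approximate robustness to small degrees of altruism and spitefulness. Bierbrauer and Netzer (2016) and Daske and March (2024) obtain efficient mechanisms for agents with social preferences and independent types, without requiring competitive payments. Zik (2021) and Aradhye et al (2025) prove impossibility results under ex post incentive requirements. For selfish agents, incentives to manipulate large markets vanish under broad conditions (Roberts and Postlewaite, 1976; Azevedo and Budish, 2019). We know of no earlier characterization of the social preferences for which some mechanism is asymptotically competitive.

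Section 2 sets out the model. Section 3 treats the trading post, Section 4 treats arbitrary mechanisms, and Section 5 concludes. The longer proofs are in the appendix.

\section{Mathematical model}
The set of agents $I=I^1\cup I^2$ consists of $n/2$ sellers and $n/2$ buyers, with $n\geq4$. The endowment $(x_i^0,y_i^0)$ is $(x^0,0)$ for a seller $i\in I^1$ and $(0,y^0)$ for a buyer $i\in I^2$. Agent $i$ has an internal utility $u_i$ and maximizes $V_i$, where
\[
u_i=v_i(x_i)+y_i,\qquad V_i=\sum_{j\in I}\gamma_i^ju_j,\qquad \gamma_i^i=1.
\]
We call $v_i$ his valuation, and we write $\gamma$ for the matrix with entry $\gamma_i^j$ in row $i$ and column $j$. Three assumptions hold throughout. The endowments $x^0,y^0$ and the objects $\bar\gamma$, $\V^1$, $\V^2$ and $P$ below do not vary with $n$.

\begin{stm}{Assumption 1}
There is $\bar\gamma<1$ such that $|\gamma_i^j|\leq\bar\gamma$ whenever $i\neq j$.
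\end{stm}

\begin{stm}{Assumption 2}
The valuations of agents in $I^t$ belong to a compact convex set $\V^t\subset C^3(\R_+)$ of functions with $v'>0>v''$.\footnote{The topology is that of uniform convergence of the function and its first three derivatives on bounded intervals.} There is a function $v^t$ such that $\theta v^t\in\V^t$ for all $\theta$ near $1$.
\end{stm}

\begin{stm}{Assumption 3}
There is an interval $P=[p_-,p_+]$ such that $v'(x^0)<p_-<p_+<v'(0)$ for all $v\in\V^1\cup\V^2$. Writing $d_v=(v')^{-1}$, we have, for all $v\in\V^1$, $w\in\V^2$ and $x\geq0$,
\[
d_v(p_-)+d_w(p_-)>x^0>d_v(p_+)+d_w(p_+),\qquad xw'(x)<y^0 .
\]
\end{stm}

For instance, one can take $x^0=y^0=4$, $P=[1/4,1/2]$, and valuations $\theta\ln(1+x)$ with $0.9\leq\theta\leq1.1$ on both sides.

Each profile $v=(v_i)_{i\in I}$ has a unique competitive price $p^*\in P$ for commodity $x$. The competitive allocation is $x_i^*=d_{v_i}(p^*)$ and $y_i^*=y_i^0+p^*q_i^*$, where $q_i=x_i^0-x_i$ denotes net sales. It is interior and does not depend on $\gamma$. For $z\in\R^I$ let $\|z\|=(\frac1n\sum_iz_i^2)^{1/2}$. The \textit{distance} of an allocation from the competitive one is
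\[
\delta=\left(\|x-x^*\|^2+\|y-y^*\|^2\right)^{1/2}.
\]

Let $m_i=\frac1n\sum_j\gamma_i^j$. The \textit{partiality matrix} $H$ has entries $H_{ij}=\gamma_i^j-m_i$. Equivalently, $H=\gamma\Pi$ with $\Pi=\Id-\one\one^\top/n$. The partiality of agent $i$ is the standard deviation of his weights,
\[
r_i=\Big(\frac1n\sum_jH_{ij}^2\Big)^{1/2}\in(0,1].
\]
For $S\subseteq I$, the matrix $H_S$ is $H$ with the rows outside $S$ replaced by zeros, and $\gamma_S$ is defined in the same way. We write $\|\cdot\|_{\op}$ for the largest singular value of a matrix and $\|\cdot\|_*$ for the sum of its singular values. Set
\[
\sigma(\gamma)=\|H\|_{\op}/n .
\]

A \textit{society} is a sequence of matrices $\gamma$ whose sizes $n$ tend to infinity. It is a \textit{replica society} if the agents form a fixed number of classes of equal size, each on one side of the market, and a member of class $k$ puts a fixed weight $g_{kl}$ on every other agent in class $l$. Class $k$ is \textit{impartial} if $g_{kl}$ does not depend on $l$.

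The letters $c$ and $C$ denote positive constants that may change from line to line. Unless we say otherwise, they depend only on the fixed data in Assumptions 1-3, as do the constants in $O(\cdot)$.

\section{The trading post}
In the bilateral oligopoly $\Gamma(\gamma,v)$ valuations are commonly known. Each seller offers $a_i\in[0,x^0]$ and each buyer offers $b_i\in[0,y^0]$. If the totals $A$ and $B$ are positive, the price is $p=B/A$, a seller receives $(x^0-a_i,pa_i)$, and a buyer receives $(b_i/p,y^0-b_i)$. Otherwise nobody trades. In this section, equilibrium means Nash equilibrium in pure strategies.

\begin{stm}{Definition 1}
The trading post is \textit{asymptotically competitive} in a society if, for every sequence of valuation profiles, there is a sequence of equilibria with $\delta\to0$.
\end{stm}

One cannot require all equilibria to converge, since offering nothing is always an equilibrium.

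\begin{stm}{Theorem 1}
Let Assumptions 1-3 hold.
\begin{itemize}
\item[(i)] There are $n_0$ and $\sigma_0>0$ such that, if $n\geq n_0$ and $\sigma(\gamma)\leq\sigma_0$, then for every $v$ the game $\Gamma(\gamma,v)$ has an equilibrium with trade and with $\delta\leq C\sigma(\gamma)$.
\item[(ii)] For every $\tau>0$ there is $C_\tau$ such that every equilibrium with $A,B\geq\tau n$ has $\delta\leq C_\tau\sigma(\gamma)$.
\item[(iii)] For every $v$, every equilibrium has $\delta\geq c\|Hq^*\|/n$. For some $v$, every equilibrium has $\delta\geq c\sigma(\gamma)^2$.
\end{itemize}
Hence the trading post is asymptotically competitive if and only if $\sigma(\gamma)\to0$.
\end{stm}

The source of the distortion is visible in the first-order conditions. Let $\ell_j=p$ for a seller and $\ell_j=v_j'(x_j)$ for a buyer. When agent $j$'s offer is held fixed, the derivative of $u_j$ with respect to $\ln p$ is $\ell_jq_j$. Define the \textit{wedge} of agent $i$ by
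\begin{equation}\label{wedge}
\omega_i=\frac1A\sum_j\gamma_i^j\ell_jq_j .
\end{equation}
Then, for sellers and buyers respectively,
\begin{equation}\label{foc}
\frac{\partial V_i}{\partial a_i}=p-\omega_i-v_i'(x_i),\qquad
p\,\frac{\partial V_i}{\partial b_i}=v_i'(x_i)-(p-\omega_i).
\end{equation}
Agent $i$ thus acts like a price taker who faces the personal price $p-\omega_i$. The denominator in (\ref{wedge}) grows with $n$, but so may the numerator.

If the total absolute weight that each agent gives and receives is bounded, then $\sigma(\gamma)$ is at most of order $1/n$. This covers replication in which concerns stay within each copy or are divided among the copies. In a replica society with replicated valuations, by contrast, part (iii) shows that convergence requires $\sum_lg_{kl}q_l^*=0$ for every class $k$. This fails for an open and dense set of weights.

The following example lies outside Assumption 2, but it satisfies the hypotheses of the existence theorem of Lombardi and Tonin (2018), and it can be solved by hand.

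\begin{stm}{Example 1.}
Take the internal utilities of their Example 2: $\frac23x+y$ for sellers and $\sqrt x+y$ for buyers, with $x^0=y^0=4$. Each agent puts weight $1/2$ on everyone on the other side and weight $0$ on the others on his own side. Let $k=1-2/n$, and let $\ell$ be the buyers' marginal valuation at a symmetric profile. Setting the derivatives (\ref{foc}) to zero gives $kp+\ell/2=2/3$ and $k\ell=p/2$. Hence
\[
a_i=\tfrac{9}{64}(4k^2+1)^2,\qquad b_i=\tfrac38k(4k^2+1).
\]
These offers are feasible and each payoff is concave in the agent's own offer, so they form an equilibrium. Sales per seller tend to $225/64$, which is more than six times the competitive level $9/16$.
\end{stm}

\section{Arbitrary mechanisms}
Suppose now that each agent observes only his own valuation. A \textit{prior} is a Borel probability on valuation profiles that is absolutely continuous with respect to the product of its marginals. This allows correlation and includes every distribution with finite support.

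A \textit{mechanism} consists of a measurable message space for each agent and a measurable map from message profiles to lotteries over $(\R_+\times\R)^I$. Holdings of $y$ may thus be negative. Dynamic and mediated procedures are included through their normal forms. A mechanism is \textit{balanced} if it always allocates exactly the total endowment, and \textit{direct} if messages are valuations. Strategies may be mixed. An equilibrium is a strategy profile from which no agent can raise the expectation of $V_i$ by deviating. The \textit{error} of a strategy profile is $\Delta=(\E\,\delta^2)^{1/2}$.

\begin{stm}{Definition 2}
Perfect competition is \textit{attainable} in a society if, for every sequence of priors, there are mechanisms and equilibria of them with $\Delta\to0$.
\end{stm}

\begin{stm}{Definition 3}
Let $0<\kappa\leq1$. A set $S\subseteq I$ is a \textit{$\kappa$-bloc} of $\gamma$ if
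\[
\sum_{i\in S}r_i^2\geq\kappa n\qquad\text{and}\qquad\|H_S\|_*\leq n/\kappa .
\]
A society is \textit{bloc-free} if, for each $\kappa$, only finitely many of its matrices have a $\kappa$-bloc.
\end{stm}

The first inequality says that the group is large and partial. The second says that its partiality is impersonal. By the singular value decomposition, it allows us to write $H_{ij}$, for $i\in S$, as the inner product of a vector of attitudes of $i$ and a vector of traits of $j$, with bounded mean squared lengths. The squared singular values of $H_S$ sum to $n\sum_{i\in S}r_i^2$, so
\begin{equation}\label{sv}
\|H_S\|_{\op}\,\|H_S\|_*\geq n\sum_{i\in S}r_i^2 .
\end{equation}
In particular, a $\kappa$-bloc forces $\sigma(\gamma)\geq\kappa^2$.

\begin{stm}{Theorem 2}
Let Assumptions 1-3 hold. For every $\kappa$ there is $c_\kappa>0$, independent of $n$, with the following property. If $\gamma$ has a $\kappa$-bloc, then there is a prior under which every equilibrium of every mechanism, balanced or not, has $\Delta\geq c_\kappa$.
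\end{stm}

To see why, let agents with similar attitudes have correlated valuations. A nearly competitive mechanism must respond to their common shocks as the competitive price does, and so it must shift utility between buyers and sellers. Its response to a common shock is the sum of its responses to the individual messages. The members of the bloc therefore have, on average, an influence of order $1/n$ on each of $n$ people. Only a non-negligible change in the allocation can offset their wish to use it.

\begin{stm}{Theorem 3}
Let Assumptions 1-3 hold. If $\gamma$ has no $\kappa$-bloc, then there is a balanced direct mechanism such that, under every prior, an equilibrium exists and every equilibrium has $\Delta\leq C\kappa^{1/4}$.
\end{stm}

The mechanism computes the competitive allocation of the reported economy. Agent $i$'s influence on the price then works like a tax on his sales, which has to be refunded. Paying the refund to him would spoil the allocation. Instead, the mechanism moves a little money from those he likes less to those he likes more, in amounts worth about as much to him as the refund. When there is no bloc, these movements can be chosen so that they nearly cancel across agents.

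The two theorems together give the characterization.

\begin{stm}{Corollary 1}
Under Assumptions 1-3, perfect competition is attainable in a society if and only if the society is bloc-free.
\end{stm}

A single family of societies exhibits all three possibilities.

\begin{stm}{Example 2.}
Let $n/2$ be a power of two. Take a Hadamard matrix of that order, that is, a matrix with entries $\pm1$ and orthogonal rows. Let $N$ be the symmetric $n\times n$ matrix that has it as its seller-buyer block and is zero within each side. For $i\neq j$, put $\gamma_i^j=g+g'N_{ij}$ across sides and $\gamma_i^j=0$ within sides. Here $g$ is fixed, $g'$ may vary with $n$, and $|g|+|g'|\leq\bar\gamma$.

Let $z_i=1$ for sellers and $z_i=-1$ for buyers. Then $H=\Pi-\frac g2zz^\top+g'N\Pi$, and the rows of $N$ are orthogonal with Euclidean length $\sqrt{n/2}$. It follows that
\[
\sigma(\gamma)=\tfrac12|g|+O(n^{-1/2}),\qquad
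\Big|\,\|H_S\|_*-|g'|\,|S|\sqrt{n/2}\,\Big|\leq2n .
\]
If $g=0$, the trading post is asymptotically competitive, although every agent may care strongly about half of the population. If $g\neq0$, it is not. In that case perfect competition is attainable if and only if $|g'|\sqrt n\to\infty$. Indeed, a $\kappa$-bloc has at least $\kappa n$ members, which rules out blocs when $|g'|\sqrt n\to\infty$. Along a subsequence where $|g'|\sqrt n$ is bounded, $I$ itself is eventually a $\kappa$-bloc for a fixed $\kappa$, since $\sum_ir_i^2\geq\sigma(\gamma)^2n$.
\end{stm}

In replica societies the intermediate case disappears.

\begin{stm}{Corollary 2}
Under Assumptions 1-3, the following are equivalent in a replica society: (a) every class is impartial; (b) the trading post is asymptotically competitive; (c) perfect competition is attainable.
\end{stm}

\begin{proof}
Under (a), $H$ is a diagonal matrix with entries in $[0,2]$ multiplied by $\Pi$. Thus $\sigma(\gamma)\leq2/n$, which gives (b). Under (b), $\sigma(\gamma)\to0$, so the society is bloc-free and (c) holds. Finally, let $T$ be a class that is not impartial. The matrix $\gamma_T$ is the sum of a matrix of rank one with entries in $[-1,1]$ and a diagonal matrix with entries in $[0,2]$. Hence $\|H_T\|_*\leq3n$. The common partiality of the members of $T$ has a positive limit. So $T$ is a $\kappa$-bloc for a fixed $\kappa$ and all large $n$, and (c) fails.
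\end{proof}

Results on large markets often ask only that gains from deviating be small. In replica societies this relaxation does not help.

\begin{stm}{Proposition}
Let Assumptions 1-3 hold, and consider a replica society in which some class is not impartial. There is $c_0>0$ such that, for all large $n$, the following holds under some prior with at most two valuations per agent. At every strategy profile of every mechanism with $\Delta\leq c_0$, there are unilateral deviations whose expected gains average at least $c_0$ over the $n$ agents.
\end{stm}

\section{Concluding remarks}
Large numbers alone do not justify treating altruistic and spiteful agents as price takers. In our model, the largest singular value of the partiality matrix decides whether the trading post makes them behave that way. The presence of a bloc decides whether any institution can.

Three limits of the analysis deserve mention. First, Theorem 2 concerns competitive payments as well as competitive quantities. It does not exclude an efficient allocation of commodity $x$ supported by other payments. Second, the mechanism of Theorem 3 uses the exact matrix of weights, and we impose neither participation constraints nor a lower bound on holdings of $y$. Example 2 shows how valuable fine knowledge of the weights can be, and we do not know the right condition when they are private information. Third, we leave open the extension of both characterizations to income effects and to more than two commodities.

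\appendix
\section{Appendix}
We use the following facts without further comment. By compactness, on any fixed bounded interval $v'$ and $-v''$ lie between positive constants and $v'''$ is bounded. Valuations are uniformly Lipschitz on $\R_+$. At every profile, $p^*\in[p_-+c,p_+-c]$, $x_i^*\in[c,x^0-c]$ and $y_i^*\geq c$. For every vector $z$ we have $|(Hz)_i|\leq nr_i\|z\|$, and $\gamma z=Hz$ if the entries of $z$ sum to zero. We write $\one_i$ for the $i$th unit vector.

Let $\phi_i=v^t$ for $i\in I^t$. Fix $\epsilon>0$ such that $\theta v^t\in\V^t$ whenever $|\theta-1|\leq2\epsilon$, for $t=1,2$. A vector $\theta\in[1-2\epsilon,1+2\epsilon]^I$ stands for the profile $(\theta_i\phi_i)_{i\in I}$. The first lemma finds a profile at which a given group cares about the price.

\begin{stm}{Lemma 1}
For every $\gamma$ and $S$ there is $\bar\theta\in[1-\epsilon,1+\epsilon]^I$ whose competitive net sales $\bar q$ satisfy $\|H_S\bar q\|\geq c\|H_S\|_{\op}^2/n$.
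\end{stm}

\begin{proof}
Choose $z$ with $\|z\|=1$ and $\|H_S^\top z\|=\|H_S\|_{\op}$, and set $\hat z=H_S^\top z/(2n)$. The entries of $H$ lie in $[-2,2]$ and $H\one=0$. Hence $|\hat z_j|\leq1$ and $\sum_j\hat z_j=0$. Moreover,
\[
\|H_S\hat z\|\geq\tfrac1n z^\top H_S\hat z=\|H_S\|_{\op}^2/(2n).
\]
Let $p^\circ$ and $x^\circ$ be the competitive price and holdings at $\theta=\one$. For a small constant $c_1>0$, the numbers $\theta_j^\pm=p^\circ/\phi_j'(x_j^\circ\pm c_1\hat z_j)$ lie in $[1-\epsilon,1+\epsilon]$. At $\theta^\pm$ the competitive price is $p^\circ$ and the holdings are $x^\circ\pm c_1\hat z$. The two vectors of net sales differ by $2c_1\hat z$, so one of them satisfies $\|H_S\bar q\|\geq c_1\|H_S\hat z\|$.
\end{proof}

The next lemma controls the wedges at the trading post. Given any $p>0$ and $\omega\in\R^I$, let $x_i(p,\omega_i)$ maximize $v_i(x)-(p-\omega_i)x$, over $[0,x^0]$ for a seller and over $[0,y^0/p]$ for a buyer. Define $q$ and $\ell$ from these holdings as before, and let $y_i=y_i^0+pq_i$ and $A=\sum_{j\in I^2}x_j$. Let $\Phi(p,\omega)=-\frac1n\sum_jq_j$ be the average excess demand. When $A>0$, put
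\[
\nu=\frac1AH(\ell q),\qquad\zeta=\frac1A\sum_{j\in I^2}\big(p-v_j'(x_j)\big)x_j,
\]
where $\ell q=(\ell_jq_j)_{j\in I}$. If $\Phi=0$, then $\sum_j\ell_jq_j=A\zeta$, so the right side of (\ref{wedge}) equals $\nu_i+\zeta m_i$. Note that $|m_i|\leq\bar m:=(1+\bar\gamma)/2<1$.

\begin{stm}{Lemma 2}
Let $p$ range over a compact interval $P'\subset(0,\infty)$ containing $P$, and let $\tau>0$. The following hold with constants that may depend on $P'$ and $\tau$.
\begin{itemize}
\item[(a)] Each $x_i(p,\omega_i)$ is $C$-Lipschitz. If $\Phi(p,\omega)=0$, then $\delta\leq C\|\omega\|$.
\item[(b)] If $A\geq\tau n$ and $\omega=\nu'+\zeta'm$ for a vector $\nu'$ and a number $\zeta'$, then
\[
\|\nu\|\leq C_1\sigma(\gamma),\qquad|\zeta|\leq C_2\|\nu'\|+\bar m|\zeta'|.
\]
\end{itemize}
\end{stm}

\begin{proof}
All holdings lie in a fixed bounded interval, on which valuations are strongly concave, and the bound $y^0/p$ is Lipschitz on $P'$. This gives the Lipschitz property, and hence $|\Phi(p,\omega)-\Phi(p,0)|\leq C\|\omega\|$.

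The function $\Phi(\cdot,0)$ is nonincreasing. On $P$ the constraints do not bind when $\omega=0$, by Assumption 3, so its slope there is at most $-c$. It vanishes at $p^*$, which is bounded away from the ends of $P$. Thus $|\Phi(p,0)|\geq c|p-p^*|$ on $P'$. If $\Phi(p,\omega)=0$, we obtain $|p-p^*|\leq C\|\omega\|$. Part (a) follows from the Lipschitz property.

The first bound in (b) holds because $\ell q$ has bounded entries. For the second, consider a buyer with $x_j>0$. If $x_j<y^0/p$, then $p-v_j'(x_j)=\omega_j$. If $x_j=y^0/p$, optimality gives $p-v_j'(x_j)\leq\omega_j$, while Assumption 3 gives $v_j'(x_j)<p$. In both cases $|p-v_j'(x_j)|\leq|\omega_j|\leq|\nu_j'|+\bar m|\zeta'|$. Now average with the weights $x_j/A$, which sum to one and are at most $C/n$.
\end{proof}

\begin{proof}[Proof of Theorem 1]
Write $\sigma=\sigma(\gamma)$. We begin with (ii).

\textit{Part (ii).} If $A,B\geq\tau n$, the price lies in a compact subinterval of $(0,\infty)$ determined by $\tau$. Let $\omega$ be given by (\ref{wedge}). By (\ref{foc}), the Kuhn-Tucker conditions say that $x_i=x_i(p,\omega_i)$ for all $i$. The market clears, so $\omega=\nu+\zeta m$. Lemma 2(b) gives $\|\nu\|\leq C_1\sigma$ and $|\zeta|\leq C_1C_2\sigma/(1-\bar m)$. Lemma 2(a) then gives the claim.

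\textit{Part (i).} Choose a constant $\tau>0$ such that $\sum_{j\in I^2}d_{v_j}(p)\geq2\tau n$ for all $v$ and all $p\in P$. Apply Lemma 2 with $P'=P$. Consider the compact convex set of triples $(p,\nu',\zeta')$ with
\[
p\in P,\qquad\|\nu'\|\leq C_1\sigma,\qquad|\zeta'|\leq C_1C_2\sigma/(1-\bar m).
\]
On this set, $\omega=\nu'+\zeta'm$ satisfies $\|\omega\|\leq C\sigma$. If $\sigma_0$ is small, the Lipschitz property gives $A\geq\tau n$ and $\Phi(p_-,\omega)>0>\Phi(p_+,\omega)$. Map the triple to $(\tilde p,\nu,\zeta)$, where $\tilde p$ is the point of $P$ nearest to $p+\Phi(p,\omega)$. This map is continuous, and by Lemma 2(b) it sends the set into itself. Brouwer's theorem gives a fixed point.

At the fixed point $\Phi=0$, because of the signs of $\Phi$ at the ends of $P$. The offers $a_i=q_i$ and $b_i=px_i$ are feasible and have totals $A\geq\tau n$ and $B=pA$. They generate the price $p$, and $\omega$ satisfies (\ref{wedge}). Hence every agent's Kuhn-Tucker conditions hold.

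These conditions are sufficient when $n$ is large. Let agent $i$ vary his offer over his whole strategy set. Both totals remain of order $n$, so the price stays in a fixed compact subinterval of $(0,\infty)$. Its first and second derivatives in his offer are $O(1/n)$ and $O(1/n^2)$. For $j\neq i$, $u_j$ is a function of the price with bounded first and second derivatives. The second derivative of $\sum_{j\neq i}\gamma_i^ju_j$ is therefore $O(1/n)$. The second derivative of $u_i$ is $v_i''+O(1/n)$ for a seller and $v_i''/p^2+O(1/n)$ for a buyer. Thus $V_i$ is concave in his offer for $n\geq n_0$. We have an equilibrium, and part (ii) bounds its distance.

\textit{Part (iii).} Since $\|Hq^*\|/n\leq C$, we may assume that $\delta$ is below a small constant. Then there is trade. The totals $A=\sum_{j\in I^2}x_j$ and $B=\sum_{j\in I^1}y_j$ are within $n\delta$ of their competitive values. Hence $A,B\geq cn$, $|p-p^*|\leq C\delta$, and $|\omega_i|\leq C$ for all $i$.

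If agent $i$'s offer is interior, (\ref{foc}) gives $|\omega_i|\leq|p-p^*|+C|x_i-x_i^*|$. If it is not, then $|x_i-x_i^*|+|y_i-y_i^*|\geq c$. The two cases together give $\|\omega\|\leq C\delta$. We also have $\|\ell q-p^*q^*\|\leq C\delta$ and $\|\gamma\|_{\op}\leq n$. The identity
\[
p^*Hq^*=A\omega-\gamma(\ell q-p^*q^*)
\]
now yields $\|Hq^*\|\leq Cn\delta$. The second claim follows from Lemma 1 with $S=I$.
\end{proof}

For the impossibility results we need to know how competitive utilities respond to one valuation. Let $X_j^*(\theta)=\phi_j(x_j^*)$ and $U_j^*(\theta)=\theta_jX_j^*+y_j^*$, and write $\partial_i=\partial/\partial\theta_i$.

\begin{stm}{Lemma 3}
These functions and $p^*$ are continuously differentiable in $\theta$, with $c/n\leq\partial_ip^*\leq C/n$ and
\begin{equation}\label{env}
\sum_j\gamma_i^j\,\partial_iU_j^*=X_i^*+(Hq^*)_i\,\partial_ip^* .
\end{equation}
Changing every coordinate of $\theta$ by at most $\eta$ changes each $q_j^*$ by at most $C\eta$.
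\end{stm}

\begin{proof}
Let $s_j=-1/(\theta_j\phi_j''(x_j^*))\in[c,C]$. Apply the implicit function theorem to market clearing and to the equations $\theta_j\phi_j'(x_j^*)=p^*$. This gives
\[
\partial_ip^*=\frac{s_i\phi_i'(x_i^*)}{\sum_js_j},\qquad
\partial_ix_j^*=1_{\{j=i\}}s_i\phi_i'(x_i^*)-s_j\,\partial_ip^* .
\]
The bounds on $\partial_ip^*$ follow, as does $\sum_i|\partial_ix_j^*|\leq C$. The envelope theorem gives $\partial_iU_j^*=1_{\{j=i\}}X_i^*+q_j^*\,\partial_ip^*$, which implies (\ref{env}).
\end{proof}

Consider a prior on $\theta$ and a strategy profile with finite error in some mechanism. Realized utilities are then square integrable. Let $X_j$ and $U_j$ be the expectations of $\phi_j(x_j)$ and $u_j$ conditional on $\theta$. Since valuations are Lipschitz, Jensen's inequality gives
\begin{equation}\label{close}
\sum_j\E\big[(U_j-U_j^*)^2+(X_j-X_j^*)^2\big]\leq Cn\Delta^2 .
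\end{equation}
The functions $U_j$ need not be smooth, so the next proof moves derivatives onto the prior.\footnote{This is the device behind the van Trees inequality (Gill and Levit, 1995). Fitting a Gaussian law to a matrix factorization is familiar from differential privacy (Nikolov et al, 2013).}

\bigskip

\begin{proof}[Proof of Theorem 2]
In this proof constants may depend on $\kappa$.

\textit{Step 1: factorization.} Let $S$ be a $\kappa$-bloc. The matrix $\gamma_S-H_S$ has rank at most one and entries in $[-1,1]$, so $\|\gamma_S\|_*\leq2n/\kappa$. The singular value decomposition gives Euclidean vectors $\alpha_i$, for $i\in S$, and $\beta_j$, for $j\in I$, with
\[
\gamma_i^j=\alpha_i\cdot\beta_j,\qquad\sum_{i\in S}|\alpha_i|^2=\sum_{j\in I}|\beta_j|^2\leq2n/\kappa .
\]
Delete from $S$ the agents with $|\alpha_i|>2/\kappa$. There are at most $\kappa n/2$ of them. The remaining set, still called $S$, satisfies $\sum_{i\in S}r_i^2\geq\kappa n/2$ and $\|H_S\|_*\leq n/\kappa$. By (\ref{sv}), $\|H_S\|_{\op}\geq\kappa^2n/2$. Lemma 1 provides $\bar\theta$ with $\|H_S\bar q\|\geq cn$. Since $|(H\bar q)_i|\leq Cn$, it follows that
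\begin{equation}\label{stake}
\sum_{i\in S}|(H\bar q)_i|\geq cn^2 .
\end{equation}
Let $\mu_i\in\{-1,1\}$ satisfy $\mu_i(H\bar q)_i=|(H\bar q)_i|$.

\textit{Step 2: the prior.} Let $L$ be the matrix whose row $i$ is $\mu_i\alpha_i$ for $i\in S$ and zero otherwise. Let $\xi\in\R^I$ be Gaussian with mean zero and covariance $\Sigma=\Id+LL^\top$. With $\psi=\tanh$, set
\[
\theta_i=\bar\theta_i+\eta\,\psi(\xi_i),
\]
where $\eta\in(0,\epsilon]$ will be chosen independently of the mechanism. Since $\xi$ has a positive density, this defines a prior. Observing $v_i$ is the same as observing $\xi_i$. The variance of $\xi_i$ is at most $1+4/\kappa^2$, so $\E\,\psi'(\xi_i)\geq c$.

The vector $W=\Sigma^{-1}\xi$ has covariance $\Sigma^{-1}$. The eigenvalues of $L^\top\Sigma^{-1}L$ lie in $[0,1]$. Hence, for each $j$,
\begin{equation}\label{score}
\E\Big(\sum_{i\in S}\mu_i\gamma_i^jW_i\Big)^2=\beta_j^\top L^\top\Sigma^{-1}L\beta_j\leq|\beta_j|^2 .
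\end{equation}

\textit{Step 3: incentives.} Take any mechanism and any equilibrium with $\Delta<\infty$, and regard $U_j$ and $X_j$ as functions of $\xi$. Suppose that agent $i$ always plays as he would after observing $\xi_i+h$. His expected payoff is
\[
F_i(h)=\E\Big[\sum_j\gamma_i^jU_j(\xi+h\one_i)+\eta\big(\psi(\xi_i)-\psi(\xi_i+h)\big)X_i(\xi+h\one_i)\Big].
\]
A change of variables turns this into
\[
F_i(h)=\E\Big[\Big(\sum_j\gamma_i^jU_j(\xi)+\eta\big(\psi(\xi_i-h)-\psi(\xi_i)\big)X_i(\xi)\Big)
e^{hW_i-h^2(\Sigma^{-1})_{ii}/2}\Big].
\]
The exponential factor is square integrable and is differentiable in $h$ in mean square. So the deviation has a finite payoff, and $F_i$ is differentiable. In equilibrium $F_i$ is maximized at $h=0$, whence
\begin{equation}\label{ic}
\sum_j\gamma_i^j\,\E[U_jW_i]-\eta\,\E[\psi'(\xi_i)X_i]=0 .
\end{equation}
For the competitive utilities, Gaussian integration by parts gives $\E[U_j^*W_i]=\eta\,\E[\psi'(\xi_i)\partial_iU_j^*]$. By (\ref{env}),
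\begin{equation}\label{icstar}
\sum_j\gamma_i^j\,\E[U_j^*W_i]-\eta\,\E[\psi'(\xi_i)X_i^*]=\eta\,\E\big[\psi'(\xi_i)(Hq^*)_i\,\partial_ip^*\big].
\end{equation}

\textit{Step 4: summing over the bloc.} Subtract (\ref{ic}) from (\ref{icstar}), multiply by $\mu_i$, and sum over $S$:
\begin{multline*}
\sum_j\E\Big[(U_j^*-U_j)\sum_{i\in S}\mu_i\gamma_i^jW_i\Big]-\eta\sum_{i\in S}\mu_i\,\E\big[\psi'(\xi_i)(X_i^*-X_i)\big]\\
=\eta\sum_{i\in S}\E\big[\psi'(\xi_i)\,\mu_i(Hq^*)_i\,\partial_ip^*\big].
\end{multline*}
By the Cauchy-Schwarz inequality, (\ref{close}) and (\ref{score}), the left side is at most $Cn\Delta$. By Lemma 3, $\mu_i(Hq^*)_i\geq|(H\bar q)_i|-C\eta n$ at every $\xi$. Using (\ref{stake}) and the bounds on $\partial_ip^*$ and $\E\,\psi'(\xi_i)$, the right side is at least $\eta n(c-C\eta)$. Taking $\eta$ to be a small constant gives $\Delta\geq c_\kappa$.
\end{proof}

The possibility result needs a matrix $M$ whose row $i$ tells the mechanism how to distribute money on behalf of agent $i$. Put
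\[
\rho_i=r_i-\sum_jH_{ij}M_{ij},\qquad\Psi(M)=\|M\|_{\op}+\frac1n\sum_i|\rho_i| .
\]

\begin{stm}{Lemma 4}
If $\gamma$ has no $\kappa$-bloc, there is $M$ with $M\one=0$ and $\Psi(M)\leq2\sqrt\kappa$.
\end{stm}

\begin{proof}
The function $\Psi$ is continuous and coercive, so it has a minimizer. Replacing $M$ by $M\Pi$ leaves each $\rho_i$ unchanged and does not increase $\|M\|_{\op}$. We may therefore take $M\one=0$.

The norms $\|\cdot\|_{\op}$ and $\|\cdot\|_*$ are dual. Writing $\Lambda=\mathrm{diag}(\lambda)$, we have
\[
\Psi(M)=\max_{\|Y\|_*\leq1,\ \lambda\in[-1,1]^I}\Big\{\frac1n\sum_i\lambda_ir_i+\sum_{i,j}\Big(Y-\frac1n\Lambda H\Big)_{ij}M_{ij}\Big\}.
\]
The expression is affine in $M$ and in $(Y,\lambda)$, and the maximum is over a compact convex set. The minimax theorem gives
\[
\min_M\Psi(M)=\max\Big\{\frac1n\sum_i\lambda_ir_i:\ \lambda\in[-1,1]^I,\ \|\Lambda H\|_*\leq n\Big\}.
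\]
Take a feasible $\lambda$ and let $S=\{i:|\lambda_i|\geq\kappa\}$. Then $H_S$ is $\Lambda H$ multiplied on the left by a diagonal matrix of norm at most $1/\kappa$, so $\|H_S\|_*\leq n/\kappa$. Since $S$ is not a $\kappa$-bloc, $\sum_{i\in S}r_i^2<\kappa n$. Therefore $\frac1n\sum_i\lambda_ir_i\leq\kappa+\sqrt\kappa\leq2\sqrt\kappa$.
\end{proof}

\begin{proof}[Proof of Theorem 3]
\textit{Step 1: the mechanism.} Take $M$ from Lemma 4, and let $K_{ij}=H_{ij}/r_i$. Each agent $i\in I^t$ reports some $w_i\in\V^t$. Let $p$, $x$ and $q$ be the competitive price, holdings and net sales of the reported profile. Define
\[
s_i=-\frac1{w_i''(x_i)},\qquad D=\sum_is_i,\qquad f_i=\frac{q_i\,(Kq)_i}{D}.
\]
Agent $j$ receives $x_j$ and
\[
y_j=y_j^0+pq_j+(M^\top f)_j .
\]
The mechanism is balanced because $M\one=0$. We have $s_i\in[c,C]$ and $|(Kz)_i|\leq n\|z\|$ for all $z$, so $|f_i|\leq C$.

Milgrom and Weber (1985, Proposition 1 and Theorem 1) show that a Bayesian game with finitely many players has a mixed equilibrium if the type and action spaces are compact metric, payoffs are continuous, and the prior is absolutely continuous with respect to the product of its marginals. These conditions hold here.

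\textit{Step 2: a step towards the truth.} Fix the true profile $v$ and the reports $w$, and put $\omega_j=p-v_j'(x_j)$, which is bounded. Let agent $k$ replace $w_k$ by $(1-h)w_k+hv_k$. This is an admissible report for $h\in[0,1]$, by convexity. Dots denote right derivatives at $h=0$. Differentiating market clearing and the reported first-order conditions gives
\[
\dot p=-\frac{s_k\omega_k}{D},\qquad\dot q=\dot p\,s+s_k\omega_k\one_k .
\]
Also $\dot u_j=\omega_j\dot q_j+q_j\dot p+(M^\top\dot f)_j$. The entries of $q$ and of $M^\top\dot f$ sum to zero. Hence
\begin{equation}\label{vdot}
\dot V_k=s_k\omega_k^2-\frac{s_k\omega_k}{D}\sum_j\gamma_k^js_j\omega_j+R_k,\qquad
R_k=(HM^\top\dot f)_k-\frac{s_k\omega_k}{D}(Hq)_k .
\end{equation}

\textit{Step 3: the remainders are small.} We have $\dot p=O(1/n)$ and $\dot s_k=O(1)$. For $j\neq k$ we have $\dot s_j=O(1/n)$, because third derivatives are bounded. Thus $\dot D=O(1)$. The product rule gives
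\[
\dot f_i=\frac{s_k\omega_k}{D}\Big(1_{\{i=k\}}(Kq)_k+q_iK_{ik}\Big)+O(1/n).
\]
Let $K^k$ be column $k$ of $K$. We can write
\[
\dot f=\frac{s_k\omega_k(Kq)_k}{D}\one_k+z,\qquad\|z\|\leq\frac Cn\big(1+\|K^k\|\big).
\]
Now $(HM^\top\one_k)_k=r_k-\rho_k$ and $r_k(Kq)_k=(Hq)_k$. Moreover, $|(HM^\top z)_k|\leq n\|M\|_{\op}\|z\|$. It follows that
\[
|R_k|\leq C|\rho_k|+C\|M\|_{\op}\big(1+\|K^k\|\big).
\]
Every row of $K$ has norm one, so $\sum_k\|K^k\|^2=n$ and $\sum_k\|K^k\|\leq n$. Consequently $\sum_k|R_k|\leq Cn\Psi(M)$.

\textit{Step 4: misreports cannot sustain one another.} By Assumption 1 and the Cauchy-Schwarz inequality,
\[
\sum_{k,j}\gamma_k^js_k\omega_ks_j\omega_j
\leq\bar\gamma\Big(\sum_ks_k|\omega_k|\Big)^2+(1-\bar\gamma)\sum_ks_k^2\omega_k^2
\leq\sum_k\big(\bar\gamma D+(1-\bar\gamma)s_k\big)s_k\omega_k^2 .
\]
Sum (\ref{vdot}) over $k$, with each $\dot V_k$ taken along agent $k$'s own deviation. Since $1-s_k/D\geq c$,
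\[
\sum_k\dot V_k\geq(1-\bar\gamma)\sum_k\Big(1-\frac{s_k}{D}\Big)s_k\omega_k^2-Cn\Psi(M)\geq cn\|\omega\|^2-Cn\Psi(M).
\]
This holds for all $v$ and $w$. The deviation uses only agent $k$'s own valuation and report, and the derivative of his payoff is bounded uniformly in $v$, $w$ and $h$. In any equilibrium, therefore, $\E\,\dot V_k\leq0$. We conclude that $\E\|\omega\|^2\leq C\Psi(M)$.

\textit{Step 5: the error.} For each $j$,
\[
v_j'(x_j)-v_j'(x_j^*)=p-p^*-\omega_j .
\]
Multiply by $x_j-x_j^*$ and sum over $j$. The price terms cancel, and strong concavity gives $\|x-x^*\|\leq C\|\omega\|$. The same equation then gives $|p-p^*|\leq C\|\omega\|$. Finally, $\|M^\top f\|\leq C\Psi(M)$. Hence $\Delta^2\leq C\big(\Psi(M)+\Psi(M)^2\big)\leq C\sqrt\kappa$.
\end{proof}

\begin{proof}[Proof of the Proposition]
Here constants may depend on the replica society. Let $T$ be a class that is not impartial. For $i\in T$ we can write $\gamma_i^j=g_j+(1-g_i)1_{\{j=i\}}$, where $g_j$ does not depend on $i$. By the proof of Corollary 2, (\ref{sv}) and Lemma 1, for large $n$ there is $\bar\theta$ with $\|H_T\bar q\|\geq cn$. For $i\in T$ we have $(H\bar q)_i=\sum_jg_j\bar q_j+O(1)$. For large $n$, these numbers therefore share a sign and are at least $cn$ in absolute value. Let $\eta$ have that sign, with $|\eta|\leq\epsilon$.

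Draw $\pi\in(0,1)$ with density proportional to $\pi^2(1-\pi)^2$, so that $\E\,\pi^{-2}<\infty$. Given $\pi$, let $\chi_i$, for $i\in T$, be independent Bernoulli variables with mean $\pi$. Put $\theta_i=\bar\theta_i+\eta\chi_i$ for $i\in T$, and $\theta_i=\bar\theta_i$ otherwise. For a function $F$ of $\chi$, let $\nabla_iF=F|_{\chi_i=1}-F|_{\chi_i=0}$.

Take any strategy profile with finite error. If agent $i\in T$ always plays as he would when $\chi_i=1$, he gains
\[
G_i=\E\Big[(1-\pi)\Big(\sum_j\gamma_i^j\nabla_iU_j-\eta X_i|_{\chi_i=1}\Big)\Big].
\]
Let $G_i^*$ be the same expression with $U^*$ and $X^*$ in place of $U$ and $X$. Integrating (\ref{env}) over $\theta_i$ and using the bounds of Lemma 3 gives $G_i^*\geq c|\eta|-C\eta^2$.

Let $e_j=U_j-U_j^*$. The function $\E[e_j\mid\pi]$ is a polynomial in $\pi$ with derivative $\sum_{i\in T}\E[\nabla_ie_j\mid\pi]$. Integration by parts gives
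\[
\sum_{i\in T}\E\big[(1-\pi)\nabla_ie_j\big]=\E\big[e_j\,(5-2/\pi)\big].
\]
The remaining terms in $\sum_{i\in T}(G_i-G_i^*)$ satisfy
\[
\big|\E[(1-\pi)\nabla_ie_i]\big|\leq\E\frac{|e_i|}{\pi},\qquad
\big|\E\big[(1-\pi)(X_i-X_i^*)|_{\chi_i=1}\big]\big|\leq\E\frac{|X_i-X_i^*|}{\pi}.
\]
By the Cauchy-Schwarz inequality and (\ref{close}), $\big|\sum_{i\in T}(G_i-G_i^*)\big|\leq Cn\Delta$. Since $T$ is a fixed fraction of the population,
\[
\frac1n\sum_{i\in T}G_i\geq c|\eta|-C\eta^2-C\Delta .
\]
Agents outside $T$ keep their strategies and gain zero. Choosing first $|\eta|$ and then $c_0$ small completes the proof.
\end{proof}

\section*{References}
\begin{list}{}{\leftmargin=1.5em \itemindent=-1.5em \itemsep=0pt}\small
\item Aradhye A, Lagziel D, Solan E (2025) Mechanism design with spiteful agents. arXiv:2512.01021.
\item Azar J, Vives X (2021) General equilibrium oligopoly and ownership structure. \textit{Econometrica} 89.
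\item Azevedo E, Budish E (2019) Strategy-proofness in the large. \textit{Review of Economic Studies} 86.
\item Bierbrauer F, Netzer N (2016) Mechanism design and intentions. \textit{Journal of Economic Theory} 163.
\item Daske T, March C (2024) Efficient incentives with social preferences. \textit{Theoretical Economics} 19.
\item Dubey P, Shubik M (1985) Perfect competition in strategic market games with interlinked preferences. \textit{Economics Letters} 17.
\item Dufwenberg M, Heidhues P, Kirchsteiger G, Riedel F, Sobel J (2011) Other-regarding preferences in general equilibrium. \textit{Review of Economic Studies} 78.
\item Edlin A, Gelman A, Kaplan N (2007) Voting as a rational choice: why and how people vote to improve the well-being of others. \textit{Rationality and Society} 19.
\item Fiat A, Karlin A, Koutsoupias E, Vidali A (2012) Approaching utopia: strong truthfulness and externality-resistant mechanisms. arXiv:1208.3939.
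\item Gabszewicz J, Michel P (1997) Oligopoly equilibria in exchange economies. In: Eaton B, Harris R (eds) \textit{Trade, Technology and Economics}. Edward Elgar.
\item Gill R, Levit B (1995) Applications of the van Trees inequality: a Bayesian Cram\'er-Rao bound. \textit{Bernoulli} 1.
\item He W, Sun Y, Wu B, Yannelis N (2026) Large economies with social types. arXiv:2611.30620.
\item Kaufmann M, Andre P, K\H{o}szegi B (2024) Understanding markets with socially responsible consumers. \textit{Quarterly Journal of Economics} 139.
\item Lombardi M, Tonin S (2018) On trade in bilateral oligopolies with altruistic and spiteful agents. arXiv:1803.03994.
\item Milgrom P, Weber R (1985) Distributional strategies for games with incomplete information. \textit{Mathematics of Operations Research} 10.
\item Nikolov A, Talwar K, Zhang L (2013) The geometry of differential privacy: the sparse and approximate cases. \textit{Proceedings of the 45th ACM Symposium on Theory of Computing}.
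\item Roberts J, Postlewaite A (1976) The incentives for price-taking behavior in large exchange economies. \textit{Econometrica} 44.
\item Shapley L, Shubik M (1977) Trade using one commodity as a means of payment. \textit{Journal of Political Economy} 85.
\item Sobel J (2010) Do markets make people selfish? Working paper, University of California, San Diego.
\item Zik B (2021) Ex-post implementation with social preferences. \textit{Social Choice and Welfare} 56.
\end{list}

\end{document}
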